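\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\av}{\mathrm{sc}_{\mathrm{av}}}
\newcommand{\phragmen}{Phragm\'{e}n}

\title{A Short Proof of the Utilitarian and Representation Guarantees of Proportional Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lackner and Skowron proved that, for committees of size $k$, Proportional Approval Voting (PAV) achieves at least a $1/(2+\sqrt k)$ fraction of the optimal utilitarian welfare and at least half of the optimal number of represented voters. They also gave upper bounds of the same order. We give a short proof of their theorem. Both lower bounds follow in a few lines from one counting inequality, and both upper bounds from one family of profiles. A small refinement determines the two guarantees of PAV exactly for every $k$. It also determines the utilitarian guarantee of every Thiele method with non-increasing, non-negative weights, and of its sequential variant.
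\end{abstract}

\section{Introduction}

In an approval-based committee election, each voter names the candidates she finds acceptable, and a voting rule has to fill $k$ seats. What makes a committee good depends on its purpose. A jury drawing up a shortlist wants candidates with many approvals. A town choosing sites for playgrounds wants few residents to be left without a site they approve. The first goal is measured by the total number of approvals that the committee receives, the second by the number of voters who approve at least one of its members.

\citet{LS20} asked which fraction of each optimum the established rules secure in the worst case. They called these fractions the \emph{utilitarian guarantee} and the \emph{representation guarantee}. Their study treats many rules in separate theorems. We take as its main result their Theorem~2, which shows that Proportional Approval Voting (PAV) performs well on both counts, and which is the model for their analysis of the other Thiele methods. Our aim is to prove this theorem, with all four of its bounds, as simply as possible.

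\subsection{Methodology}

Exchanging a member $d$ of a PAV committee for a non-member $c$ cannot raise the score. The original proof starts from this fact, but relaxes it by charging both a gain and a loss to the voters who approve both candidates. For the utilitarian bound it then applies the harmonic--arithmetic mean inequality across the supporters of $c$, and distinguishes two cases according to the number of represented voters. For the representation bound it sums a different collection of exchanges, given by a bijection with an optimal committee.

We leave the exchange inequality unrelaxed and sum it over $d$. The result separates the supporters of $c$ from all other voters, so that both guarantees can be read off one voter at a time. The averaging across voters, the case distinction and the bijection all disappear. The only estimate needed is $s+t\geq 2\sqrt{st}$.

\subsection{Contribution}

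\begin{itemize}
\item We give a short, self-contained proof of the PAV theorem (Theorem~\ref{thm:main}).
\item We show that the representation guarantee of PAV is exactly $k/(2k-1)$ (Proposition~\ref{prop:rep}).
\item For every Thiele method with weights $1=w_1\geq w_2\geq\dots\geq0$, and for its sequential variant, we give an exact formula for the utilitarian guarantee (Theorem~\ref{thm:thiele}). It replaces the separate utilitarian analyses in Theorems~2--5 of \citet{LS20}.
\item We give a short proof of their Theorem~6, on \phragmen's sequential rule, with a better constant (Theorem~\ref{thm:phragmen}).
\end{itemize}
Table~\ref{tab:summary} compares the utilitarian bounds. We do not revisit the remaining results of \citet{LS20}, such as those on Monroe's rule or the representation guarantees of the other Thiele methods.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
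\toprule
 & Lackner--Skowron & this paper & exact formula\\
\midrule
PAV & $\frac{1}{2+\sqrt k}$ & $\frac{2}{1+\sqrt{k+1}}$ & yes\\
seq-PAV & $\frac{1}{2\sqrt k}$ & $\frac{2}{1+\sqrt{k+1}}$ & yes\\
SLAV & $\frac{1}{2+\sqrt{2k}}$ & $\frac{2}{1+\sqrt{2k+1}}$ & yes\\
$p$-Geometric, $p>1$ & $\frac{z}{k+z}$ & $\frac{z}{k}$ & yes\\
seq-\phragmen & $\frac{1}{1+5\sqrt k}$ & $\frac{1}{1+3\sqrt k}$ & no\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the utilitarian guarantee, where $z>0$ solves $zp^z=k$. The last column indicates whether Theorem~\ref{thm:thiele} gives the exact value. For PAV, \citet{Bay26} has shown the bound $2/\sqrt k-2/k$.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

Summing the exchange inequality over a PAV committee is a standard device, which we take from \citet{ABC17}. An exact count of each voter's contribution to such a sum is also used by \citet{PVY26}, in their study of the Pareto efficiency and the PAV score of local optima. Our worst-case profiles are variants of those of \citet{LS20}.

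The closest recent result is due to \citet{Bay26}, who raises the utilitarian lower bound for PAV to $2/\sqrt k-2/k$. He introduces a threshold that separates the marginal scores of members from those of non-members, and then invokes a separate welfare comparison for committees that are stable under additions and deletions. Our argument needs no threshold, and it yields the representation bound at the same time. Its refined form gives the slightly larger bound $2\sqrt{k+1}/k-2/k$, which is attained for infinitely many~$k$.

\citet{EFI22} and \citet{BP24} study the two guarantees under proportionality axioms. The latter obtain utilitarian guarantees of $2/\sqrt k-1/k$ and $2/\sqrt k-2/k$ for two rules completed by Approval Voting. Our way of discounting very popular committee members in Theorem~\ref{thm:thiele} resembles a step in their proofs. \citet{Sko21} estimates the utilitarian guarantees of general Thiele methods. He also analyzes \phragmen's sequential rule through a potential function on the voters' balances, and the integral in our proof of Theorem~\ref{thm:phragmen} plays a similar role.

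\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:pav} contains the complete proof of the main theorem and depends on nothing that follows it. Section~\ref{sec:exact} presents the refinements, two of whose proofs are in the appendix. Section~\ref{sec:concl} concludes.

\section{Basic Definitions and Voting Rules}\label{sec:prelim}

A \emph{profile} assigns to each voter $i$ in a finite set $N$ a set $A(i)$ of approved candidates from a finite set $C$. We assume that $|C|\geq k\geq1$ and that some $A(i)$ is nonempty. A \emph{committee} is a set of $k$ candidates. We write $N(c)$ for the set of \emph{supporters} of $c$, that is, the voters who approve $c$. The voters in $N(W)=\bigcup_{d\in W}N(d)$ are \emph{represented} by $W$. The \emph{AV-score} of $W$ is
\[
\av(W)=\sum_{d\in W}|N(d)|=\sum_{i\in N}|W\cap A(i)|.
\]

\begin{definition}[\citealp{LS20}]
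Fix $k$. The \emph{utilitarian guarantee} of a rule is the infimum of $\av(W)/\av(O)$ over all profiles, all winning committees $W$, and all committees $O$ with $\av(O)>0$. The \emph{representation guarantee} is defined in the same way, with $|N(\cdot)|$ in place of $\av(\cdot)$.
\end{definition}

We consider the following rules; see \citet{LS23} for background.

\begin{description}
\item[Thiele methods.] Given weights $1=w_1\geq w_2\geq\dots\geq0$, a voter who approves $u$ members of a set of candidates gives it $w_1+\dots+w_u$ points. The committees with the highest total score win. \emph{PAV} has $w_j=1/j$, \emph{Sainte-Lagu\"e Approval Voting (SLAV)} has $w_j=1/(2j-1)$, and the \emph{$p$-Geometric rule} has $w_j=p^{1-j}$.

\item[Sequential Thiele methods.] Starting from the empty set, the rule adds $k$ times an unelected candidate who increases the score most. For the PAV weights this is \emph{seq-PAV}.

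\item[\phragmen's sequential rule (seq-\phragmen).] Every voter starts with an empty account and earns money at unit rate. As soon as the supporters of an unelected candidate jointly hold one unit, that candidate is elected and their accounts are emptied. The process stops after $k$ purchases. If no supported candidate is left earlier, the remaining seats are filled arbitrarily. This is the standard continuous form of the load-balancing definition \citep{PS20,LS23}; a voter's load is the amount she has paid.
\end{description}
The sequential rules break ties by a fixed order of the candidates.

\section{Worst-Case Guarantees of PAV}\label{sec:pav}

We begin with the profiles on which PAV performs badly.

\begin{example}\label{ex:party}
For an integer $a$ with $1\leq a\leq k$, the profile $P_a$ has a party of $a$ voters who approve $x_1,\dots,x_k$, and $k$ further voters, the $j$-th of whom approves only $y_j$. Giving the party a $t$-th seat in place of some $y_j$ changes the PAV score by $a/t-1$. Hence $W_a=\{x_1,\dots,x_a,y_1,\dots,y_{k-a}\}$ is a winning committee.
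\end{example}

\citet{LS20} state the utilitarian upper bound as $2/\sqrt k$ in their theorem, and as $2/\lfloor\sqrt k\rfloor-1/k$ in its proof and in their summary table. Neither expression is the smaller one for all $k$, so we prove both.

\begin{theorem}[\citealp{LS20}, Theorem 2]\label{thm:main}
For every $k\geq1$, the utilitarian guarantee $\kappa_{\mathrm{av}}$ and the representation guarantee $\kappa_{\mathrm{cc}}$ of PAV satisfy
\[
\frac{1}{2+\sqrt k}\leq\kappa_{\mathrm{av}}\leq\min\Big\{\frac{2}{\sqrt k},\ \frac{2}{\lfloor\sqrt k\rfloor}-\frac1k\Big\},
\qquad
\frac12\leq\kappa_{\mathrm{cc}}\leq\frac12+\frac{1}{4k-2}.
\]
\end{theorem}

Let $W$ be a PAV committee, let $u_i=|W\cap A(i)|$, and let $c\notin W$. Replacing a member $d$ by $c$ does not raise the score, so
\[
\sum_{i\in N(c)\setminus N(d)}\frac{1}{u_i+1}\ \leq\sum_{i\in N(d)\setminus N(c)}\frac{1}{u_i}.
\]
Sum this over all $d\in W$. A supporter $i$ of $c$ appears $k-u_i$ times on the left, and any other voter $i$ appears $u_i$ times on the right. Thus
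\begin{equation}\label{eq:key}
\sum_{i\in N(c)}\frac{k-u_i}{u_i+1}\ \leq\ |N(W)\setminus N(c)|.
\end{equation}

\begin{proof}[Proof of the representation guarantee]
Each unrepresented supporter of $c$ contributes $k$ to the left side of~\eqref{eq:key}, and no term is negative. So every non-member has at most $|N(W)|/k$ unrepresented supporters. Hence no committee represents more than $2|N(W)|$ voters.

In $P_k$, the committee $W_k$ represents $k$ voters, while $W_1$ represents $2k-1$. The ratio is $\frac12+\frac1{4k-2}$.
\end{proof}

\begin{proof}[Proof of the utilitarian guarantee]
Add $\sum_{i\in N(c)}u_i$ to both sides of~\eqref{eq:key}. The right side is then at most $\sum_{i\in N}u_i=\av(W)$. On the left, a supporter of $c$ with $u_i=u$ contributes
\begin{equation}\label{eq:amgm}
u+\frac{k-u}{u+1}=(u+1)+\frac{k+1}{u+1}-2\ \geq\ 2\sqrt{k+1}-2=\frac{2k}{1+\sqrt{k+1}},
\end{equation}
which is at least $k/(1+\sqrt k)$. So every non-member has at most $(1+\sqrt k)\av(W)/k$ supporters. A committee consists of some members of $W$ and at most $k$ non-members, and therefore has AV-score at most $(2+\sqrt k)\av(W)$.

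In $P_a$ with $a=\lfloor\sqrt k\rfloor$, the committee $W_a$ has AV-score $a^2+k-a$, while $W_k$ has AV-score $ak$. The ratio is at most $2/a-1/k$ because $a^2\leq k$. It is at most $2/\sqrt k$ because $(\sqrt k-a)^2<1\leq a$.
\end{proof}

\section{Exact Guarantees and Other Rules}\label{sec:exact}

The lower bounds above ignore the overlap between $W$ and the competing committee. Accounting for it makes them exact.

\begin{proposition}\label{prop:rep}
The representation guarantee of PAV equals $k/(2k-1)$.
\end{proposition}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:main}. Let $W$ be a PAV committee, let $O$ be any committee, and let $b=|N(W)\cap N(O)|$. By~\eqref{eq:key}, we have $k\,|N(c)\setminus N(W)|\leq|N(W)\setminus N(c)|$ for each $c\in O\setminus W$. Sum over these candidates. On the right, a voter in $N(W)$ is counted at most $k$ times, and at most $k-1$ times if she approves a member of $O$. Hence $k(|N(O)|-b)\leq k|N(W)|-b$. Since $b\leq|N(W)|$, this gives $k|N(O)|\leq(2k-1)|N(W)|$.
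\end{proof}

For the utilitarian guarantee, the left side of~\eqref{eq:amgm} turns out to be the right quantity, whatever the weights.

\begin{theorem}\label{thm:thiele}
Let $1=w_1\geq w_2\geq\dots\geq0$. The Thiele method with these weights and its sequential variant both have utilitarian guarantee exactly
\[
\gamma=\min_{u\in\{0,\dots,k\}}\frac{u+(k-u)\,w_{u+1}}{k}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $W$ win under either rule, and let $u_i=|W\cap A(i)|$. We may assume that $W\neq C$. Let $c$ be a non-member with the largest number $n_c$ of supporters. For every $d\in W$ we have
\begin{equation}\label{eq:pair}
\sum_{i\in N(c)\setminus N(d)}w_{u_i+1}\ \leq\ |N(d)\setminus N(c)|.
\end{equation}
For the Thiele method, this holds because replacing $d$ by $c$ does not raise the score and costs each voter at most one point. For the sequential variant, consider the step in which $d$ was preferred to $c$. Common supporters contributed equally to the two gains. Every other supporter $i$ of $c$ contributed at least $w_{u_i+1}$, and every other supporter of $d$ at most~$1$.

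By~\eqref{eq:pair}, and since the weights are at most $1$,
\[
|N(c)\cap N(d)|+\sum_{i\in N(c)\setminus N(d)}w_{u_i+1}\ \leq\ \min\{|N(d)|,n_c\}.
\]
Summed over $d\in W$, the left side becomes $\sum_{i\in N(c)}\big(u_i+(k-u_i)w_{u_i+1}\big)\geq\gamma kn_c$. The right side becomes $\av(W)-E$, where $E=\sum_{d\in W}\max\{|N(d)|-n_c,0\}$. As $\gamma\leq1$, we obtain $\av(W)\geq\gamma(kn_c+E)$. Only members of $W$ can have more than $n_c$ supporters, so no committee has AV-score above $kn_c+E$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We may assume that $\gamma<1$. Let $u$ attain the minimum, so that $u<k$ and $w_{u+1}<1$. Choose positive integers $a,b$ with $w_{u+1}<b/a<1$. Let $a$ voters approve $x_1,\dots,x_k$, and for each $j\leq k$ let $b$ voters approve only $y_j$. Beyond the $u$-th seat, each seat for the first group adds at most $aw_{u+1}<b$ points, whereas an unelected $y_j$ would add $b$. Both rules therefore elect at most $u$ of the candidates $x_j$. The resulting AV-score is at most $au+b(k-u)$, and the optimum is $ak$. Now let $b/a$ tend to $w_{u+1}$.
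\end{proof}

In particular, PAV and seq-PAV have the same utilitarian guarantee. Estimating the minimum recovers the utilitarian bounds in Theorems~3--5 of \citet{LS20} and improves their lower bounds.

\begin{corollary}\label{cor:values}
The guarantee $\gamma$ of Theorem~\ref{thm:thiele} satisfies the following.
\begin{enumerate}
\item For PAV, $\frac{2}{1+\sqrt{k+1}}\leq\gamma\leq\frac{2}{\sqrt k}$, with equality on the left if $k+1$ is a square.
\item For SLAV, $\frac{2}{1+\sqrt{2k+1}}\leq\gamma\leq\frac{3}{2\sqrt k}$.
\item For the $p$-Geometric rule with $p>1$, $\frac zk\leq\gamma\leq\frac{2z+1}{k}$, where $z>0$ solves $zp^z=k$.
\end{enumerate}
\end{corollary}

In terms of the Lambert function $\mathcal W$, which the original statement uses, $z=\mathcal W(k\ln p)/\ln p$.

Finally, seq-\phragmen{} does not maximize a Thiele score, but it satisfies a weaker form of~\eqref{eq:key}. We obtain it by integrating the voters' balances over time, after which the argument of Section~\ref{sec:pav} applies.

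\begin{theorem}\label{thm:phragmen}
The utilitarian guarantee of seq-\phragmen{} is at least $1/(1+3\sqrt k)$, and its representation guarantee is at least $1/2$. The upper bounds of Theorem~\ref{thm:main} hold for this rule as well.
\end{theorem}

\section{Conclusions and Directions for Future Research}\label{sec:concl}

Both lower bounds for PAV are consequences of inequality~\eqref{eq:key}. Since it uses only single exchanges, they also hold for every committee that is locally optimal for the PAV score. The same counting shows that, for non-increasing weights, the worst utilitarian ratio is approached on profiles with one large party and many small ones. It makes no difference to this ratio whether the score is maximized exactly or greedily.

Two gaps remain. We have not determined the exact utilitarian guarantee of seq-\phragmen. Nor does our method improve the representation guarantee of seq-PAV: inequality~\eqref{eq:pair} lacks the factors $1/u_i$ that produce the number of represented voters in~\eqref{eq:key}.

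\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Baychkov(2026)]{Bay26}
A.~Baychkov.
Beyond the limits of welfarism: An affordable proportional approval voting rule.
arXiv:2611.33521, 2026.

\bibitem[Brill and Peters(2024)]{BP24}
M.~Brill and J.~Peters.
Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting.
In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08187.

\bibitem[Elkind et~al.(2022)]{EFI22}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin, and W.~Suksompong.
The price of justified representation.
In \emph{Proceedings of AAAI}, 2022. arXiv:2112.05994.

\bibitem[Lackner and Skowron(2020)]{LS20}
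M.~Lackner and P.~Skowron.
Utilitarian welfare and representation guarantees of approval-based multiwinner rules.
\emph{Artificial Intelligence}, 288:103366, 2020. arXiv:1801.01527.

\bibitem[Lackner and Skowron(2023)]{LS23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem[Peters and Skowron(2020)]{PS20}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of ACM EC}, 2020. arXiv:1911.11747.

\bibitem[Peters et~al.(2026)]{PVY26}
D.~Peters, R.~Vaish, and J.~Yadav.
Finding representative and approximately efficient committees.
arXiv:2609.07554, 2026.

\bibitem[Skowron(2021)]{Sko21}
P.~Skowron.
Proportionality degree of multiwinner rules.
In \emph{Proceedings of ACM EC}, 2021. arXiv:1810.08799.

\end{thebibliography}

\appendix

\section{Proof Details from Section~\ref{sec:exact}}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
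For PAV, the lower bound is~\eqref{eq:amgm}, which is an equality when $u+1=\sqrt{k+1}$. The upper bound is part of Theorem~\ref{thm:main}.

For SLAV, we have
\[
u+\frac{k-u}{2u+1}=\frac{2u^2+k}{2u+1}=\frac12\Big(2u+1+\frac{2k+1}{2u+1}\Big)-1\ \geq\ \sqrt{2k+1}-1,
\]
and the last expression equals $2k/(1+\sqrt{2k+1})$. For $u=\lfloor\sqrt k\rfloor$ we have $(\sqrt k-u)(\sqrt k-2u)\leq0$, that is, $2u^2+k\leq3u\sqrt k$. Hence $k\gamma\leq3\sqrt k/2$.

For the $p$-Geometric rule, $u+(k-u)p^{-u}\geq\max\{u,kp^{-u}\}\geq z$, because $z=kp^{-z}$. For $u=\lceil z\rceil\leq k$, the same expression is at most $z+1+kp^{-z}=2z+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phragmen}]
Let $W$ be the elected committee, and let $u_i=|W\cap A(i)|$. If fewer than $k$ candidates have a supporter, then all of them are elected and $W$ is optimal for both objectives. Otherwise, let $T>0$ be the time of the last purchase. Only represented voters pay, and each pays at most $T$, so $k\leq T\,|N(W)|$. Fix $c\notin W$. Throughout $[0,T]$, the supporters of $c$ jointly hold at most one unit.

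\emph{Representation guarantee.} Each unrepresented supporter of $c$ holds $T$ at the end, so there are at most $1/T\leq|N(W)|/k$ of them. Hence no committee represents more than $2|N(W)|$ voters.

\emph{Utilitarian guarantee.} The account of voter $i$ is emptied $u_i$ times. This splits $[0,T]$ into $u_i+1$ intervals, some possibly of length zero. Over such an interval of length $g$, her balance integrates to $g^2/2$. The lengths sum to $T$, so by convexity her balance integrates to at least $T^2/(2(u_i+1))$ over $[0,T]$. The joint balance of $N(c)$ integrates to at most $T$, and so
\[
\sum_{i\in N(c)}\frac{k}{u_i+1}\ \leq\ \frac{2k}{T}\ \leq\ 2|N(W)|\ \leq\ 2\av(W).
\]
Add the inequality $\sum_{i\in N(c)}u_i\leq\av(W)$. Since $u+\frac{k}{u+1}\geq2\sqrt k-1\geq\sqrt k$ for all $u\geq0$, we get $|N(c)|\leq3\av(W)/\sqrt k$. Hence no committee has AV-score above $(1+3\sqrt k)\av(W)$.

\emph{Upper bounds.} In the profile $P_a$, name the candidates so that the tie-breaking order is $x_1,\dots,x_k,y_1,\dots,y_k$. The party buys candidates at times $1/a,2/a,\dots,1$, and the remaining $k-a$ seats go to candidates $y_j$ at time $1$. The outcome is $W_a$, so the calculations of Section~\ref{sec:pav} apply.
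\end{proof}

\end{document}
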